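\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\begin{center}
{\large\bf Finite element spectra of preconditioned second order operators:\\ piecewise continuous 3D problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip24pt

{\bf Abstract.}
Eigenvalues of preconditioned finite element matrices approximate the whole spectrum of $\nabla\cdot K\nabla u=\lambda\nabla\cdot G\nabla u$, but they can have other limit points if the coefficients jump. We study conforming linear elements for the Dirichlet problem in a three-dimensional polyhedron. The symmetric tensors $K$ and $G>0$ are piecewise continuous on a finite polyhedral partition. We prove that every mesh has a refinement on which the discrete operator is arbitrarily close in norm to the restriction of the noncompact continuous operator. All discrete eigenpairs then have uniformly small residuals, and no spurious spectrum arises. We also determine all limits of the discrete spectra and of the eigenvalue distributions when the shapes of the tetrahedra are unrestricted. Our meshes depend on the coefficients and contain very flat elements. We show that shape regular meshes cannot give convergence in norm unless $K$ is pointwise proportional to $G$. Finally, we construct a measurable two-valued coefficient for which every convergent sequence of meshes gives spurious spectrum.

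\section{Introduction}

The convergence of iterative solvers for discretized symmetric elliptic problems is governed by the eigenvalues of the preconditioned matrix. If the preconditioner is itself a discretized elliptic operator, one would like to relate these eigenvalues to the problem $\nabla\cdot K\nabla u=\lambda\nabla\cdot G\nabla u$. For $G=I$ and continuous $K$, the spectrum of this problem is understood. Following~\cite{NTH}, it was shown in~\cite{GNS2020,NS} that in two dimensions it is the convex hull of the eigenvalues of $K$; one step of the proof was corrected in~\cite{BNS}. Pultarov\'a~\cite{P} treated three-dimensional (3D) problems. Her paper ends by asking how the discrete eigenvalues are distributed, what happens for piecewise constant $K$, and how the answers depend on the discretization.

Two-sided bounds on all discrete eigenvalues were obtained in~\cite{G,LPZ}, and limit distributions for particular families of meshes in~\cite{BS}. In~\cite{GNS2022} it was proved that each point of the spectrum is a limit of discrete eigenvalues. The converse is a different matter. When the coefficients jump, the spectrum can have gaps, and Galerkin eigenvalues of a noncompact operator can accumulate in gaps~\cite{Pok,LS}. They stay away from a point $\lambda$ exactly when the method is stable for the sign-changing coefficient $K-\lambda G$. For standard elements, such stability has been derived from local symmetries of the mesh, for scalar coefficients and plane or two-dimensional polygonal interfaces~\cite{CC,BCC}. Other methods modify the variational problem; see, e.g.,~\cite{HHO}.

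The classical condition that excludes all spurious limits is the convergence in norm of Descloux, Nassif, and Rappaz~\cite{DNR}. It is stronger than stability in the gaps, since it controls every discrete eigenfunction, including those whose eigenvalues lie in the continuous spectrum. Spaces with this property exist for every bounded self-adjoint operator by the argument of Weyl and von Neumann~\cite{H}. They are built from spectral projections, however, and are not finite element spaces.

In this paper, we show that in 3D the condition can be met by ordinary linear elements. This holds for all piecewise continuous symmetric tensors on a finite polyhedral partition, with any anisotropy and any junctions of materials. We then answer the three questions of~\cite{P} for linear elements on unrestricted meshes by listing all limits of the discrete spectra and distributions. These are existence results. The meshes depend on the coefficients and contain very flat tetrahedra, and we do not bound the number of elements.

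The next section fixes the notation and states the results. Theorem~\ref{t1} rests on Lemmas~\ref{flat}--\ref{mesh}, and Theorem~\ref{t2} on Lemmas~\ref{insert} and~\ref{many}. Theorem~\ref{t3}, which follows from Lemmas~\ref{regular}--\ref{pollute}, shows that the first theorem extends neither to shape regular meshes nor to measurable coefficients. The last section contains a discussion.

\section{Characterization of the discrete spectra}

\subsection{Notation}

Let $\Omega\subset\R^3$ be a bounded connected Lipschitz polyhedron. We consider
\begin{equation}\label{p1}
\nabla\cdot K\nabla u=\lambda\,\nabla\cdot G\nabla u\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $K$ and $G$ are bounded measurable fields of real symmetric matrices and $G$ is uniformly positive definite. For $u,v\in H=H_0^1(\Omega)$ put
\[
\langle\mathcal Au,v\rangle=\int_\Omega\nabla v\cdot K\nabla u,\qquad
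(u,v)=\langle\mathcal Lu,v\rangle=\int_\Omega\nabla v\cdot G\nabla u,
\]
and $\|u\|^2=(u,u)$. The operator $T=\mathcal L^{-1}\mathcal A$ is bounded and self-adjoint in this inner product. For unit vectors $n$ let
\[
\kappa(x,n)=\frac{n\cdot K(x)n}{n\cdot G(x)n},
\]
and let $\kappa_{\min}$ and $\kappa_{\max}$ be the essential infimum and supremum of $\kappa$. All Rayleigh quotients of $T$ lie in $[\kappa_{\min},\kappa_{\max}]$.

For a finite-dimensional subspace $V\subset H$ with orthogonal projection $P_V$, let $T_V=P_VT|_V$. Its eigenvalues are those of the preconditioned Galerkin matrix. We denote their normalized counting measure by $\nu_V$ and put
\[
\delta(V)=\|(T-T_V)|_V\|=\|(I-P_V)TP_V\|=\sup_{v\in V,\ \|v\|\le1}\dist(Tv,V).
\]
Every eigenpair $(\lambda,u)$ of $T_V$ satisfies
\begin{equation}\label{res}
\|(T-\lambda)u\|\le\delta(V)\|u\|,\qquad\text{hence}\qquad\dist(\lambda,\spec T)\le\delta(V).
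\end{equation}

A {\it mesh} $\cT$ is a finite face-to-face partition of $\overline\Omega$ into nondegenerate tetrahedra. The space $V(\cT)\subset H$ consists of the continuous functions that are affine on each tetrahedron and vanish on $\partial\Omega$. Given finitely many meshes and triangles in $\overline\Omega$, there is a common refinement of the meshes in which each triangle is a union of faces: cut $\overline\Omega$ into convex cells by sufficiently many planes and subdivide barycentrically. For a sequence of meshes we write $V_j$, $P_j$, $T_j$, $\nu_j$. The sequence is {\it convergent} if the largest diameter of a tetrahedron tends to zero and $P_ju\to u$ for all $u\in H$.

The coefficients are {\it piecewise continuous} if they are uniformly continuous in the interior of each tetrahedron of some mesh. Refinements of that mesh are called {\it fitted}. On a sufficiently fine fitted mesh, $K$ and $G$ can be replaced by piecewise constant fields with an arbitrarily small uniform error $\eta$. This changes $T$ and all Rayleigh quotients by $O(\eta)$, and the norm of $H$ by a factor $1+O(\eta)$. Hence, with $C$ independent of $V$ and of the mesh,
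\begin{equation}\label{pert}
\parbox{0.85\textwidth}{$\kappa_{\min}$, $\kappa_{\max}$, $\delta(V)$, and the ordered eigenvalues of $T_V$ change by at most $C\eta$, and the spectrum of the new operator lies within $C\eta$ of $\spec T$.}
\end{equation}

\begin{thm}\label{t1}
Let $K$ and $G$ be piecewise continuous. For every $\varepsilon>0$, every mesh has a fitted refinement $\cT$ such that
\[
\delta(V(\cT))<\varepsilon.
\]
Consequently, there is a convergent sequence of nested fitted meshes such that $\spec T_j\to\spec T$ in the Hausdorff distance and
\[
\|(f(T)-f(T_j))|_{V_j}\|\to0\qquad\text{for every continuous }f:\R\to\R.
\]
\end{thm}
\begin{proof}
By~\eqref{pert} we may assume that the coefficients are constant on the tetrahedra of a fitted refinement $\cM$ of the given mesh. The first statement then follows from Lemma~\ref{invariant}, applied to the union of the faces of $\cM$, and from Lemma~\ref{mesh}.

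Take any convergent sequence $\cT_j'$. Let $\cT_j$ be a fitted refinement of $\cT_j'$ and $\cT_{j-1}$ with $\delta(V_j)<1/j$. On $V_j$ we have $T^r-T_j^r=\sum_{i<r}T^i(T-T_j)T_j^{r-1-i}$. This gives the last statement for polynomials, and thus for continuous $f$.

For every convergent sequence, $(T_j-\lambda)P_ju\to(T-\lambda)u$ for all $u\in H$. Applying this to approximate eigenfunctions we get, as in~\cite{GNS2022},
\begin{equation}\label{lower}
\dist(\lambda,\spec T_j)\to0,\qquad\lambda\in\spec T.
\end{equation}
Since $\spec T$ is compact, \eqref{res} and~\eqref{lower} give the Hausdorff convergence.
\end{proof}

\begin{thm}\label{t2}
Let $K$ and $G$ be piecewise continuous, let $\Sigma\subset\R$ be compact, and let $\nu$ be a probability measure on $\R$. A convergent sequence of meshes with $\spec T_j\to\Sigma$ in the Hausdorff distance and $\nu_j\to\nu$ weakly exists if and only if
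\[
\spec T\,\cup\,\operatorname{supp}\nu\;\subset\;\Sigma\;\subset\;[\kappa_{\min},\kappa_{\max}].
\]
The meshes can be chosen nested and fitted.
\end{thm}
\begin{proof}
The inclusions are necessary by~\eqref{lower} and because $\operatorname{supp}\nu_j=\spec T_j\subset[\kappa_{\min},\kappa_{\max}]$.

Conversely, let a mesh and $\varepsilon>0$ be given. Choose an $\varepsilon$-dense subset $\{t_1,\dots,t_r\}$ of $\Sigma$ and positive rational weights on it that approximate $\nu$ within $\varepsilon$ in the Wasserstein distance. Pass to piecewise constant coefficients on a fitted refinement $\cM$, with $C\eta\le\varepsilon$ in~\eqref{pert}. Move each $t_i$ by at most $\varepsilon$ into the new interval $[\kappa_{\min},\kappa_{\max}]$. Now apply Lemma~\ref{many} with numbers $N_i$ that are proportional to the weights and much larger than $N_0$. By~\eqref{pert}, the discrete spectrum and the counting measure for the original coefficients are within $O(\varepsilon)$ of $\Sigma$ and $\nu$. A nested convergent sequence is obtained as in the previous proof.
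\end{proof}

\begin{thm}\label{t3}
{\rm(a)} Let $K$ and $G$ be continuous at a point $x^0\in\Omega$ where $K$ is not a multiple of $G$. Then $\liminf\delta(V_j)>0$ for every shape regular convergent sequence of meshes.

{\rm(b)} Let $\Omega=(-1,1)^3$ and $G=I$. There are an open set $D\subset\Omega$ and a closed interval $\Lambda\subset(1,2)$ with the following property. For $K=(1+\chi_D)I$ we have $\Lambda\cap\spec T=\emptyset$, but $\dist(\Lambda,\spec T_j)\to0$ for every convergent sequence of meshes.
\end{thm}
\begin{proof}
Part (a) follows from Lemma~\ref{regular} by passing to a subsequence. Part (b) follows from Lemmas~\ref{tiles} and~\ref{pollute} with $\Lambda=[1+\alpha,1+\beta]$.
\end{proof}

\subsection{Proof of the convergence in norm}

In this subsection and the next one, $K$ and $G$ are constant on each tetrahedron of a mesh $\cM$. We first find a nearly invariant space that consists of all continuous piecewise affine functions on a suitable partition, whose cells are not tetrahedra. Then we mesh the cells so that every additional degree of freedom is an approximate eigenfunction concentrated in one flat tetrahedron.

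The first lemma isolates the mechanism behind the functions $v_r$ of~\cite[Lemma~2.2]{P} and extends it to arbitrary directions.

\begin{lem}\label{flat}
Let $S\in\cM$, let $n$ be a unit vector, and let $K_S$, $G_S$, and $\kappa$ be the values of $K$, $G$, and $\kappa(\cdot,n)$ in $S$. Let $\zeta_\tau$ be scalar functions of unit $L^2$ norm that vanish outside subsets of $S$ whose volumes tend to zero as $\tau\to0$. If $z_\tau\in H$ and $\|\nabla z_\tau-\zeta_\tau n\|_{L^2}\to0$, then
\[
\|z_\tau\|^2\to n\cdot G_Sn,\qquad z_\tau\rightharpoonup0,\qquad\|(T-\kappa)z_\tau\|\to0.
\]
Such functions exist for all $S$ and $n$, so $\kappa\in\spec T$.
\end{lem}
\begin{proof}
The first two limits are immediate. The vector $y=(K_S-\kappa G_S)n$ is orthogonal to $n$. Thus the constant skew matrix $Q=yn^T-ny^T$ satisfies $Qn=y$. Since $\int_\Omega\nabla v\cdot Q\nabla z=0$ for all $v,z\in H$, we have
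\[
((T-\kappa)z_\tau,v)=\int_\Omega\nabla v\cdot(K-\kappa G-Q)(\nabla z_\tau-\zeta_\tau n),
\]
which gives the third limit. For existence, compress a smooth bump in $S$ by the factor $\tau$ in the direction $n$ and normalize it.
\end{proof}

A {\it crease set} $X$ is a finite union of closed triangles in $\overline\Omega$. Let $C(X)$ be the space of continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$ and are locally affine in $\Omega\setminus X$. It lies in $V(\cT)$ whenever $X$ is a union of faces of $\cT$, so it is finite-dimensional. To check that a continuous function is locally affine, we may ignore finitely many lines, because they do not disconnect a ball.

If $u$ is continuous and locally affine on both sides of a plane, its {\it jump} is $J(u)=(\nabla u^+-\nabla u^-)\cdot n$, where the unit normal $n$ points to the plus side. The jump does not depend on the orientation, and $\nabla u^+-\nabla u^-=J(u)n$. Suppose that $u$ is continuous and affine on the wedges between several half-planes with a common edge. Going once around the edge gives
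\begin{equation}\label{balance}
\sum_iJ_i(u)\,n_i=0,
\end{equation}
with all normals oriented in the same sense of rotation. This is the classical Maxwell--Cremona relation between liftings and stresses; see~\cite{R}.

\begin{lem}\label{one}
Let $X$ be a crease set, $w\in H$, and $\varepsilon>0$. Then there are a crease set $X'\supset X$ and $w'\in H$ such that
\[
\|w-w'\|<\varepsilon,\qquad C(X')=C(X)+\R w'.
\]
\end{lem}
\begin{proof}
A {\it tent} is a function equal to $\pm\min(l_0,l_1,l_2,l_3)$ on a closed tetrahedron in $\Omega$ and to zero elsewhere, where the $l_i$ are positive multiples of the barycentric coordinates. Consider the four vertices and the interior point at which all $l_i$ agree. These five points span ten triangles, the {\it facets} of the tent $\phi$, whose union we denote by $X_\phi$. The facets lie in distinct planes, and each of the ten edges belongs to exactly three of them. The jump of $\phi$ is nonzero on every facet. It has one sign on the four outer facets and the opposite sign on the six inner ones.

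{\it Step 1: adding a tent.}
Let $\Pi$ be a finite family of planes covering $X$. We call $\phi$ {\it generic} for $\Pi$ if
\begin{itemize}
\item no facet plane belongs to $\Pi$,
\item no facet plane contains the intersection line of two planes of $\Pi$,
\item no plane of $\Pi$ contains the intersection line of two facet planes.
\end{itemize}
The translations of a tent that violate these conditions lie in finitely many planes. We claim that for a generic tent
\begin{equation}\label{generic}
C(X\cup X_\phi)=C(X)+\R\phi.
\end{equation}

Let $u\in C(X\cup X_\phi)$ and let $\sigma$ be a facet. In the relative interior of $\sigma$, the jump of $u$ is locally constant away from the planes of $\Pi$. At a point lying on exactly one plane of $\Pi$, relation~\eqref{balance} for four half-planes shows that the jump is the same on both sides of that plane. Only finitely many points of $\sigma$ lie on two planes of $\Pi$. Hence the jump has a single value $J_\sigma(u)$.

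Each edge of the tent has an inner point outside the planes of $\Pi$. There~\eqref{balance} involves three pairwise independent normals, so its solutions form a line. Thus $J_\sigma(u)/J_\sigma(\phi)$ is the same for facets sharing an edge, and it equals one number $a$ for all ten facets. Then $u-a\phi\in C(X)$, which proves~\eqref{generic}.

{\it Step 2: a chain of tents.}
Finite sums of tents are dense in $H$. Indeed, a function in $C_c^\infty(\Omega)$ is the limit of its convolutions with shrinking positive tents of unit integral. Each convolution is a limit in $H$ of Riemann sums of translated tents. Choose a nonempty sum of tents within $\varepsilon/2$ of $w$.

We say that two triangles {\it cross} if they are not coplanar and their relative interiors meet. For each chosen tent, select a facet with positive jump and a point in its relative interior. Take these points distinct and join consecutive ones by polygonal paths in $\Omega$. Each segment of a path lies in the relative interior of a face of a thin tetrahedron in $\Omega$, and the plane of this face can be any plane containing the segment. Put positive tents of very small height on these tetrahedra. We obtain tents $\phi_1,\dots,\phi_N$ and facets $\sigma_i$ of $\phi_i$ such that
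\[
\Big\|w-\sum_i\phi_i\Big\|<\frac\varepsilon2,\qquad\omega_i:=J_{\sigma_i}(\phi_i)>0,\qquad\sigma_i\text{ crosses }\sigma_{i+1}\quad(i<N).
\]
These properties survive small translations. We may therefore assume that each $\phi_i$ is generic for the family formed by $\Pi$ and the facet planes of $\phi_1,\dots,\phi_{i-1}$. For $X_1=X\cup\bigcup_iX_{\phi_i}$, Step~1 gives
\begin{equation}\label{chain}
C(X_1)=C(X)+\operatorname{span}\{\phi_1,\dots,\phi_N\}.
\end{equation}

{\it Step 3: tying the coefficients together.}
Let $i<N$. By genericity, no third plane of the whole family contains the intersection line of the planes of $\sigma_i$ and $\sigma_{i+1}$. Hence there is a ball $B_i\subset\Omega$, centered on $\sigma_i\cap\sigma_{i+1}$, that meets no other plane of the family and no edge of these two facets. We take the balls disjoint.

Let $l_0$ and $l_1$ be affine functions vanishing on $\sigma_i$ and $\sigma_{i+1}$, with $|\nabla l_0|=\omega_i$ and $|\nabla l_1|=\omega_{i+1}$. Choose a tetrahedron $S_i\subset B_i\cap\{l_0\ge0,\ l_1\ge0\}$ with faces $f_i\subset\sigma_i$ and $f_i'\subset\sigma_{i+1}$, whose common edge has the center of $B_i$ as its midpoint. Let $\psi_i=-\min(l_0,l_1,l_2,l_3)$ be a tent on $S_i$. Its jumps on $f_i$ and $f_i'$ are $-\omega_i$ and $-\omega_{i+1}$. Shrinking the graph of $\psi_i$ about the center of $B_i$ preserves its gradients, so we may assume $\sum_i\|\psi_i\|<\varepsilon/2$.

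Put $w'=\sum_i\phi_i+\sum_i\psi_i$, and let $X'$ be the closure of
\[
\Big(X_1\cup\bigcup_iX_{\psi_i}\Big)\setminus\bigcup_i(f_i\cup f_i').
\]
This is a crease set containing $X$. The jumps of $w'$ on $f_i$ and $f_i'$ vanish, so $w'\in C(X')$.

Conversely, let $u\in C(X')$. The set $(B_i\cap\{l_0>0,\ l_1>0\})\setminus S_i$ avoids $X'$. It is connected, as we see by moving its points radially outwards, and its closure contains the vertices of $S_i$. Hence $u$ equals one affine function on this set and at these vertices. The difference between $u$ and this function is affine on the four parts of $S_i$ and vanishes at the vertices of $S_i$, so it equals some multiple $b_i\psi_i$ there. Thus $u-\sum b_i\psi_i\in C(X_1)$, and by~\eqref{chain}
\[
u=v+\sum_ia_i\phi_i+\sum_ib_i\psi_i,\qquad v\in C(X).
\]
The jumps of $u$ on $f_i$ and $f_i'$ are $(a_i-b_i)\omega_i$ and $(a_{i+1}-b_i)\omega_{i+1}$, and both vanish. So all $a_i$ and $b_i$ are equal, and $u\in C(X)+\R w'$.
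\end{proof}

\begin{lem}\label{invariant}
For every crease set $X$ and $\varepsilon>0$, there is a crease set $X'\supset X$ with $\delta(C(X'))<\varepsilon$.
\end{lem}
\begin{proof}
We start as in the Weyl--von Neumann argument~\cite{H}. Split $[\kappa_{\min},\kappa_{\max}]$ into finitely many disjoint intervals of length at most $\varepsilon$. Let $t_i$ be their midpoints and $E_i$ the corresponding spectral projections of $T$. The finite-dimensional space $W=\bigoplus_iE_iC(X)$ contains $C(X)$ and is invariant under $\sum t_iE_i$. Since $\|T-\sum t_iE_i\|\le\varepsilon/2$, we have $\delta(W)\le\varepsilon/2$.

Complete a basis of $C(X)$ to a basis of $W$, and apply Lemma~\ref{one} to the added vectors one after another. We get a space $W'=C(X')$ with a basis as close as we wish to that of $W$. It remains to note that $\delta(W')\le\delta(W)+2\|T\|\,\|P_{W'}-P_W\|$.
\end{proof}

Nearly flat elements are known to impose linear constraints on nodal values. This is a source of locking, studied in~\cite{Ku,Q}. We use it to impose a prescribed list of independent constraints.

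\begin{lem}\label{mesh}
Let a crease set $X$ contain all faces of $\cM$, and let $\varepsilon>0$. Then $\cM$ has a refinement $\cT$ such that $C(X)\subset V(\cT)$ and $\delta(V(\cT))\le\delta(C(X))+\varepsilon$.
\end{lem}
\begin{proof}
{\it Step 1: marked faces.}
Let $\cT_0$ be a refinement of $\cM$ in which $X$ is a union of faces. Then $C(X)$ is the common kernel, in $V(\cT_0)$, of the jumps across the interior faces not contained in $X$. Mark a set of these faces whose jumps are linearly independent and have the same common kernel.

Next, split each tetrahedron into four by inserting its barycenter, and mark one of the six new faces in each old tetrahedron. Call the new mesh $\cT_1$. The jump across a new marked face vanishes if and only if the function is affine on the old tetrahedron. Therefore $C(X)$ is the common kernel in $V(\cT_1)$ of the jumps across all marked faces, and their number is
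\[
R=\dim V(\cT_1)-\dim C(X).
\]
Each tetrahedron of $\cT_1$ has at most two marked faces. The two neighbors of a marked face lie in the same tetrahedron of $\cM$.

{\it Step 2: remeshing.}
We treat the marked faces one after another. The new vertices depend on a small parameter $\tau>0$ and have limits as $\tau\to0$, which we indicate by a superscript~$0$. The following property holds throughout. Each untreated marked face is a face of the current mesh. Each of its two neighbors lies in a tetrahedron of $\cT_1$, has at most two marked faces, and has a nondegenerate limit.

Let $F=abc$ be marked, with neighbors $abcd_+$ and $abcd_-$. Each neighbor has at least two unmarked faces. So we may label the vertices in such a way that $abd_+$ and $acd_-$ are unmarked. Choose $p^0$ and $q^0$ in the relative interiors of $abd_+^0$ and $acd_-^0$, close to the midpoints of $ab$ and $ac$, and at equal distances from the plane of $F$. The segment $p^0q^0$ then crosses the relative interior of $F$. Insert interior points $p\to p^0$ and $q\to q^0$ into the two neighbors, splitting each into four. Of these eight tetrahedra, only $abd_+p$ and $acd_-q$ degenerate as $\tau\to0$.

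For small $\tau$, the segment $pq$ crosses the relative interior of $F$ at a point $o$. We can thus replace $abcp$ and $abcq$ by $pqab$, $pqbc$, and $pqca$. Let $e$ be the point where the line $ao$ meets $bc$. Split $pqbc$ into four by inserting its interior point
\[
r=(1-2\tau)\frac{p+e}2+\tau q+\tau c.
\]
In the triangle $ae^0p^0$, the segments $ar^0$ and $p^0o^0$ cross. For $\tau>0$, the point $r$ lies strictly on the same side of the plane $apq$ as $c$. Hence, for small $\tau$, the segment $ar$ crosses the relative interior of the triangle $pqc$. We can thus replace $pqca$ and $pqcr$ by three tetrahedra around the edge $ar$.

The union $abcp\cup abcq$ keeps its six boundary faces and now consists of
\[
pqab,\quad pqbr,\quad qbcr,\quad apcr,\quad aqcr,\quad pbcr,\quad apqr.
\]
The first five have nondegenerate limits. Altogether, the treatment of $F$ has created three vertices and four {\it flat} tetrahedra,
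\begin{equation}\label{four}
abd_+p,\qquad acd_-q,\qquad pbcr,\qquad apqr.
\end{equation}
In each of them, the first three vertices form a {\it base} with a nondegenerate limit, and the last vertex, the {\it apex}, approaches the plane of the base. The flat tetrahedra and the tetrahedra containing $r$ have no marked faces, so they are not changed later. The property stated above is preserved.

Let $\cT^\tau$ be the final mesh. Each of its tetrahedra lies in one tetrahedron of $\cT_1$, or in the union of two that share a marked face. Hence $\cT^\tau$ refines $\cM$, and $C(X)\subset V(\cT^\tau)$. There are $4R$ flat tetrahedra, and
\begin{equation}\label{count}
\dim V(\cT^\tau)=\dim V(\cT_1)+3R=\dim C(X)+4R.
\end{equation}

{\it Step 3: independence of the constraints.}
Let $\xi$ be a vector of nodal values, equal to zero on $\partial\Omega$. For a flat tetrahedron $s$, interpolate the three values on its base by an affine function that is constant in the normal direction. Let $\ell_s^\tau(\xi)$ be the nodal value at the apex minus the value of this function there. The functionals $\ell_s^\tau$ have limits $\ell_s^0$. We claim that these limits are linearly independent.

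Suppose that $\ell_s^0(\xi)=0$ for all $s$. Let $u\in V(\cT_1)$ agree with $\xi$ at the vertices of $\cT_1$. The first two tetrahedra in~\eqref{four} give $\xi(p)=u(p^0)$ and $\xi(q)=u(q^0)$, by induction in the order of insertion. The third then determines $\xi(r)$. So $\xi$ is determined by $u$.

For a fixed marked face $F$, subtract from the nodal values, at the limit positions, the affine function that equals $u$ on the side of $p$. The values at $a,b,c,p$ become zero. The value at $r$ becomes zero by the constraint of $pbcr$. The value at $q$ becomes zero by the constraint of $apqr$, because $r^0$ is not on the line $ap^0$. Since $q^0$ is not in the plane of $F$, the jump of $u$ across $F$ vanishes. Thus $u\in C(X)$, and the common kernel of the $\ell_s^0$ has dimension at most $\dim C(X)$. The claim follows from~\eqref{count}.

{\it Step 4: the additional degrees of freedom.}
By Step~3 there are nodal vectors $\xi_s^\tau$, bounded as $\tau\to0$, with $\ell_s^\tau(\xi_s^\tau)=1$ and $\ell_{s'}^\tau(\xi_s^\tau)=0$ for $s'\ne s$. Let $u_s\in V(\cT^\tau)$ be the corresponding function. Its gradient is bounded on the tetrahedra with nondegenerate limits. It is also bounded on each flat $s'\ne s$, where it equals the tangential gradient on the base. On $s$ we have
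\[
\nabla u_s=h_s^{-1}n_s+O(1),
\]
where $n_s\to n_s^0$ is a unit normal of the base and $h_s\to0$ is the signed height. The volume $|s|$ is comparable with $|h_s|$. Hence $z_s=h_s|s|^{-1/2}u_s$ satisfies
\[
\big\|\nabla z_s-|s|^{-1/2}\chi_s\,n_s^0\big\|_{L^2}\to0,
\]
and Lemma~\ref{flat} applies to it.

The flat tetrahedra have disjoint interiors, and $z_s\rightharpoonup0$. So an orthonormal basis of $C(X)$, together with the functions $z_s/\|z_s\|$, has a Gram matrix tending to the identity. By~\eqref{count} it is a basis of $V(\cT^\tau)$. Thus every unit vector of $V(\cT^\tau)$ has the form $v=w+\sum c_sz_s$ with $w\in C(X)$, $\|w\|\le1+o(1)$, and bounded $c_s$, uniformly in $v$. With the numbers $\kappa_s$ given by Lemma~\ref{flat},
\[
\dist(Tv,V(\cT^\tau))\le\dist(Tw,C(X))+\sum_s|c_s|\,\|(T-\kappa_s)z_s\|\le\delta(C(X))+o(1).
\]
We take $\cT=\cT^\tau$ with $\tau$ sufficiently small.
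\end{proof}

\subsection{Proof of the description of the limits}

\begin{lem}\label{insert}
Let $\cT$ refine $\cM$ and let $F$ be an interior face of $\cT$ with unit normal $n$. Denote by $k_\pm$ and $g_\pm$ the values of $n\cdot Kn$ and $n\cdot Gn$ on its two sides. Let $N\ge1$, $\theta\in(0,1)$, and
\begin{equation}\label{mean}
t=\frac{\theta k_++(1-\theta)k_-}{\theta g_++(1-\theta)g_-}.
\end{equation}
Then there are refinements $\cT^\tau$ of $\cT$ whose lists of discrete eigenvalues converge, as $\tau\to0$, to the list for $\cT$ supplemented by $k_+/g_+$, $k_-/g_-$, and $N$ copies of $t$.
\end{lem}
\begin{proof}
Triangulate $F$ with $N$ new vertices in its relative interior, and choose a point $o$ inside one of the new triangles. Insert the points
\[
p_+=o+\frac{\tau}{\theta}\,n,\qquad p_-=o-\frac{\tau}{1-\theta}\,n
\]
into the two neighbors of $F$. Subdivide the two pyramids over $F$ by joining $p_\pm$ to the new triangles. Then $V(\cT^\tau)=V(\cT)\oplus Z$, where $Z$ consists of the functions vanishing at all old vertices.

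Both pyramids are obtained from the pyramid with apex $o+n$ by scaling in the direction $n$, and one of them also by reflection. Let $Y$ be the space of continuous piecewise affine functions on this subdivided reference pyramid that vanish at the three vertices of $F$. Let $\varphi\in Y$ be the nodal basis function of the apex, and put $|y|^2=\int(\partial_ny)^2$. This defines a norm on $Y$. Indeed, if $\partial_ny=0$, then the values on the lateral faces show that $y|_F$ is a multiple of the hat function with peak at $o$. But $y|_F$ is affine near $o$, so $y=0$.

A function $z\in Z$ corresponds to a pair $(y_+,y_-)\in Y^2$ with $y_+-y_-\in\R\varphi$. For a fixed pair, $\nabla z$ stays bounded outside the two pyramids, and its tangential part stays bounded inside them. Therefore
\begin{align*}
\tau\langle\mathcal Az,z\rangle&\to\theta k_+|y_+|^2+(1-\theta)k_-|y_-|^2,\\
\tau\langle\mathcal Lz,z\rangle&\to\theta g_+|y_+|^2+(1-\theta)g_-|y_-|^2.
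\end{align*}
Moreover, $\|\nabla z\|_{L^1}=O(1)$, so both forms tend to zero on the pairs $(\sqrt\tau z,v)$ with $v\in V(\cT)$. After this scaling, the matrix pencil converges to a block diagonal pencil with a positive definite second matrix. The first block is the pencil of $\cT$. The second block has the eigenvectors $(\varphi,0)$, $(0,\varphi)$, and $(y,y)$ with $y\perp\varphi$ in $Y$. Their eigenvalues are $k_+/g_+$, $k_-/g_-$, and $t$. Since $\dim Y=N+1$, the proof is complete.
\end{proof}

\begin{lem}\label{many}
Let $t_1,\dots,t_r\in[\kappa_{\min},\kappa_{\max}]$ and $\varepsilon>0$. There is $N_0$ such that, for all positive integers $N_1,\dots,N_r$, the mesh $\cM$ has a refinement whose discrete eigenvalues consist of $N_0$ numbers within $\varepsilon$ of $\spec T$ and, for each $i$, of $N_i$ numbers within $\varepsilon$ of $t_i$.
\end{lem}
\begin{proof}
Every $t\in[\kappa_{\min},\kappa_{\max}]$ has the form~\eqref{mean} for a suitable triangle. If $t=\kappa(x,n)$ for some $n$ and some $x$ inside a tetrahedron of $\cM$, take a small triangle there with normal $n$. Otherwise, $\kappa-t$ has a constant sign on each tetrahedron, for all $n$, and both signs occur. Since $\Omega$ is connected, two tetrahedra with opposite signs share a face, and we take this face.

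Choose such a triangle $F_i$ for each $t_i$, and refine $\cM$ so that all $F_i$ are unions of faces. By Lemmas~\ref{invariant} and~\ref{mesh} and by~\eqref{res}, there is a further refinement $\cT$ whose discrete eigenvalues lie within $\varepsilon/2$ of $\spec T$. Put $N_0=\dim V(\cT)+2r$. For $i=1,\dots,r$, apply Lemma~\ref{insert} with $N=N_i$ and sufficiently small $\tau$ to a face of the current mesh contained in $F_i$. The extra numbers $k_\pm/g_\pm$ belong to $\spec T$ by Lemma~\ref{flat}.
\end{proof}

\subsection{Proof of the negative results}

\begin{lem}\label{regular}
Let $K$ and $G$ be continuous at $x^0\in\Omega$, with values $K_0$ and $G_0$. If $\delta(V_j)\to0$ for a shape regular convergent sequence of meshes, then $K_0$ is a multiple of $G_0$.
\end{lem}
\begin{proof}
Let $\varphi_j$ be the nodal basis function of a vertex of a tetrahedron containing $x^0$. Move this vertex to the origin and rescale so that the support of $\varphi_j$ has unit diameter. This does not change $\delta(V_j)$. Consider the tetrahedra of the support and one more tetrahedron attached to it from outside along a face. By shape regularity, a subsequence of these configurations has a nondegenerate limit, and $\varphi_j\to\varphi$ in $H^1(\R^3)$.

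The rescaled functions $T\varphi_j$, extended by zero, have gradients bounded in $L^2$. A subsequence converges weakly to some $w\in L^6(\R^3)$ with $\nabla w\in L^2$ and
\[
\nabla\cdot G_0\nabla w=\nabla\cdot K_0\nabla\varphi\quad\text{in }\R^3.
\]
Since $\delta(V_j)\to0$, the function $w$ is affine on each limit tetrahedron. The support of $\varphi$ is star-shaped, so its complement is connected. There $w$ is real analytic and affine on an open subset. Hence it is affine on the whole complement, and it vanishes there because $w\in L^6$. It follows that $w=c\varphi$ for some $c$. The Fourier transform gives $\xi\cdot(K_0-cG_0)\xi\;\widehat\varphi(\xi)=0$. As $\widehat\varphi(0)>0$, we get $K_0=cG_0$.
\end{proof}

In the last two lemmas, $\Omega=(-1,1)^3$, $G=I$, and $K=(1+\chi_D)I$. Obtaining a spectral gap from uniformly bounded extensions of separated inclusions is a known idea; cf.~\cite{Br}.

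\begin{lem}\label{tiles}
There are an open set $D\subset\Omega$ and numbers $0<\alpha<\beta<\gamma\le1$ such that $\spec T\cap(1,1+\gamma)=\emptyset$ and
\begin{equation}\label{fraction}
\alpha\le\frac{|S\cap D|}{|S|}\le\beta
\end{equation}
for every tetrahedron $S\subset\overline\Omega$ that meets the plane $x_3=0$.
\end{lem}
\begin{proof}
Let $L\ge4$ be an integer and $\rho_i=2^{-i-L}$. Let $D$ consist of the points $x\in\Omega$ such that, for some $i\ge1$ and $l\in\{1,\dots,5\}$,
\[
2l-1<\frac{|x_3|-2^{-i}}{\rho_i}<2l,\qquad
\dist\Big(\frac{x_k}{\rho_i}-\frac{l^2}{32},\mathbb Z\Big)>\frac1{128},\quad k=1,2.
\]
The components of $D$ are boxes. A box with index $i$ has side lengths between $\rho_i/128$ and $\rho_i$. Each of its faces either lies in $\partial\Omega$ or has distance at least $\rho_i/128$ from the parallel faces of $\Omega$. The boxes remain disjoint when each is enlarged by $\rho_i/256$ on all sides.

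{\it The gap.}
Let $u\in H$ and let $B$ be a box. Let $c_B$ be the mean of $u$ over $B$ if $\overline B\subset\Omega$, and $c_B=0$ otherwise. The Poincar\'e or Friedrichs inequality gives $\|u-c_B\|_{L^2(B)}\le C\rho_i\|\nabla u\|_{L^2(B)}$. Extend $u-c_B$ by even reflections across the faces of $B$ not lying in $\partial\Omega$, and cut it off within the enlarged box. The sum $v\in H$ of these extensions satisfies
\[
\nabla v=\nabla u\ \text{ in }D,\qquad\|v\|^2\le C_0\int_D|\nabla u|^2=C_0((T-I)u,u),
\]
where $C_0\ge1$ does not depend on $L$. We have $u-v\in\ker(T-I)$. So if $u$ is orthogonal to this kernel, then $\|u\|\le\|v\|$. This gives the gap with $\gamma=1/C_0$.

{\it The volume fractions.}
Use polar coordinates about a point of $S$ in the plane $x_3=0$. Consider a nonhorizontal ray that enters the interior of $S$. Parametrize its part in $S$ by $y=|x_3|\in(0,R)$, where $R\le1$. Let $E$ be the set of $y$ at which the ray is in $D$. It suffices to bound
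\[
m=3R^{-3}\int_Ey^2\,dy
\]
from both sides. First,
\[
m\le\frac{3|E|}R\le\frac3R\sum_{2^{-i}<R}5\rho_i\le30\cdot2^{-L}=:\beta.
\]

For the lower bound, choose $i\ge1$ with $R/4<2^{-i}\le R/2$. For $t\in(0,1)$, consider the five points of the ray at the heights $2^{-i}+(2l-1+t)\rho_i<R$. Fix $k\in\{1,2\}$ and let $\theta_l$ be the value of $x_k/\rho_i-l^2/32$ at the $l$th point. Since $x_k$ is affine in $l$, for $l_1<l_2<l_3$ we have
\[
(l_3-l_2)\theta_{l_1}-(l_3-l_1)\theta_{l_2}+(l_2-l_1)\theta_{l_3}=-\frac{(l_2-l_1)(l_3-l_2)(l_3-l_1)}{32}.
\]
The modulus of the right-hand side lies between $(l_3-l_1)/32$ and $1/2$. If the three numbers $\theta_{l_1},\theta_{l_2},\theta_{l_3}$ were within $1/128$ of integers, the left-hand side would be within $(l_3-l_1)/64$ of an integer. This is impossible.

Thus each of the two coordinates excludes at most two of the five points from $D$, and at least one point lies in $D$. As $t$ was arbitrary, $|E\cap(R/4,R)|\ge\rho_i$. Hence $m\ge3\cdot2^{-L-6}=:\alpha$. Finally, we choose $L$ so large that $\beta<\gamma$.
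\end{proof}

\begin{lem}\label{pollute}
For $D$, $\alpha$, and $\beta$ of Lemma~\ref{tiles}, every convergent sequence of meshes satisfies $\dist([1+\alpha,1+\beta],\spec T_j)\to0$.
\end{lem}
\begin{proof}
Fix $u\in C_c^\infty(\Omega)$ with $u(0)\ne0$ and put $u_j=P_ju$. Let $v_j\in V_j$ agree with $u_j$ at the vertices with $x_3>0$ and vanish at the others. On each tetrahedron that does not meet the plane $x_3=0$, we have $v_j=u_j$ or $v_j=0$. If a subsequence of $v_j$ were bounded in $H$, it would converge weakly to $u\chi_{\{x_3>0\}}$, which is not in $H$. Hence $\|v_j\|\to\infty$.

The operator $T_j$ does not change if $1+\chi_D$ is replaced by its elementwise mean $\bar k_j$. For $\mu=1+(\alpha+\beta)/2$, the bounds~\eqref{fraction} yield
\[
\|(T_j-\mu)v_j\|\le\|(\bar k_j-\mu)\nabla v_j\|_{L^2}\le\frac{\beta-\alpha}2\|v_j\|+\|u\|.
\]
Therefore $\dist(\mu,\spec T_j)\le(\beta-\alpha)/2+o(1)$.
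\end{proof}

\section{Discussion}

The main contribution is Theorem~\ref{t1}. The off-diagonal part of $T$ in the decomposition $H=V\oplus V^\perp$ has norm $\delta(V)$. So, for piecewise continuous coefficients and suitable tetrahedral meshes, the preconditioned matrix is a direct summand of the preconditioned operator up to an arbitrarily small error in norm. Lemma~\ref{mesh} also gives a precise form to the suggestion in~\cite{P} that thin functions can approximate discrete eigenfunctions. On our meshes, such functions span a complement of $C(X)$ in the finite element space.

Theorem~\ref{t2} shows how much depends on the discretization. If the shapes of the elements are unrestricted, the coefficients constrain the limit distribution only through $\kappa_{\min}$ and $\kappa_{\max}$. For instance, a single cubic inclusion with a scalar contrast produces a gap, by the extension argument of Lemma~\ref{tiles}. There are nested fitted convergent meshes whose eigenvalues have no limit point in this gap. There are others for which all but a vanishing fraction of the eigenvalues tend to a prescribed point of it.

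For continuous coefficients, $\kappa$ takes all values in $(\kappa_{\min},\kappa_{\max})$. Then Lemma~\ref{flat} and~\eqref{pert} give $\spec T=[\kappa_{\min},\kappa_{\max}]$. This recovers the theorem of~\cite{P} without the zero extension in~\cite[Lemma~2.3]{P}, whose two-dimensional counterpart was shown in~\cite{BNS} not to be a weak solution.

Since $G$ is a general tensor, Theorems~\ref{t1} and~\ref{t2} also apply to curved interfaces with mapped elements. It suffices that the configuration be the image of a polyhedral one under a bi-Lipschitz map with a piecewise continuous derivative.

We leave three questions unanswered. Does Theorem~\ref{t1} hold for triangular meshes, where the flat tetrahedron $apqr$ has no analogue? How many elements are needed for $\delta(V)<\varepsilon$? For a fixed $\varepsilon$, can this bound be kept along a convergent sequence whose shape regularity constant is allowed to depend on $\varepsilon$?

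\end{document}
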